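# An Entropy Proof of the Estimation Bound for Gradient-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GPOMDP algorithm estimates the gradient of the average reward of a partially observable Markov decision process (POMDP) from one sample path. Bartlett and Baxter bounded its estimation error in terms of a mixing time. We give a short, self-contained proof of their theorem, with a smaller failure probability. The proof conditions on the event that the estimate is bad and telescopes an entropy. It uses no splitting into subsequences, no comparison with independent variables and no exponential moments. The same argument removes the waiting period, and the logarithm of the running time, from their convergence rate.

## 1 INTRODUCTION

In reinforcement learning, an agent tries to collect reward by acting on an environment that it observes imperfectly. The usual model is a POMDP with finitely many states, observations and controls. At time $t$ the environment is in a state $X_t\in\{1,\dots,N\}$. The agent receives the reward $R_t=r(X_t)$, sees an observation $Y_t\sim\nu(X_t)$, and draws a control $U_t\sim\mu(\theta,Y_t)$ from a policy with parameters $\theta\in\mathbb R^d$. Under control $u$, the state moves from $i$ to $j$ with probability $p_{ij}(u)$. For fixed $\theta$, the states therefore form a Markov chain whose transition matrix $P$ has entries

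$$P_{ij}=\sum_{y,u}\nu_y(i)\,\mu_u(\theta,y)\,p_{ij}(u).$$

The goal is to maximize the long-run average reward $\eta(\theta)$.

Gradient methods for this problem go back to Williams [12]. The GPOMDP algorithm of Baxter and Bartlett [4] uses a discount factor $\beta$, and its output $\Delta$ estimates an approximation $\nabla_\beta\eta$ to the gradient. The main theorem of Bartlett and Baxter [3, Theorem 14] bounds the error of this estimate. Suppose that the algorithm waits for $n_1$ steps and collects gradients for $n_2$ steps, and that the process formed by a gradient term and the next $k$ rewards has mixing time $\tau$. The theorem states that, for every positive integer $s\le n_2$,

$$\Pr\left(\|\Delta-\nabla_\beta\eta\|_\infty\ge\epsilon+2K\beta^k\right)\le\frac{sd}{2}e^{-\lfloor n_1/\tau\rfloor}+\frac{n_2d}{2}e^{-\lfloor s/\tau\rfloor}+2sd\exp\left(\frac{-\epsilon^2n_2}{4K^2s}\right).\tag{1}$$

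Here $K=BC/(1-\beta)$, where $B$ and $C$ bound the gradient terms and the rewards. Sections 2 to 4 give the precise hypotheses.

The proof in [3] splits the sample into $s$ interleaved subsequences. It compares each with an independent sequence, applies Hoeffding's inequality, and recombines the pieces, with a separate case when $s$ does not divide $n_2$. The simplest later route that we know treats each subsequence as a martingale instead; see Agarwal and Duchi [2] and Abélès, Clerico and Neu [1]. This avoids the comparison with independence, but it retains the splitting, the Hoeffding–Azuma exponential moment argument and the recombination.

Paulin [10] uses couplings of consecutive blocks. He notes in his Remark 2.13 that several general inequalities for dependent variables give $\tau^2$ in place of $\tau$ if they are applied without blocks. There are also recent short proofs for Markov chains, by operator norms [6] and by product moments [11]. These do not give (1), because the process in (1) need not be Markov and can mix much faster than the states.

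In this paper we leave the sample in one piece. Conditioning on an event of probability $\alpha$ introduces relative entropy $\ln(1/\alpha)$. Up to a mixing error, it can shift the mean of the term at time $t$ only through the entropy introduced during the last $s$ steps. Each step belongs to at most $s$ such windows, so the average shift is at most

$$\sqrt{\frac{2s\ln(1/\alpha)}{n_2}}.$$

An event on which the average shifts by $\epsilon$ must therefore be rare. The only tools are the Cauchy–Schwarz inequality and Pinsker's inequality, whose short proof we include.

The ingredients have precedents. Proving concentration by conditioning on an event and applying Pinsker's inequality is Marton's method [7]. The case $s=1$ of Lemma 5, with the same proof, appears in Neyman's work on repeated games [9, Section 4.1]. Counting overlaps in an entropy sum resembles the use of Shearer's lemma by Gavinsky, Lovett, Saks and Srinivasan [5], and the deviation displayed above is the one obtained by blocking in [1]. Our contribution is to apply Neyman's computation to overlapping windows, where it replaces both the blocking and the concentration inequality used on the blocks.

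Section 2 gives the assumptions and the entropy lemma, and Section 3 describes the algorithm. Section 4 proves a strengthened form of (1) and then improves the rate. Section 5, which is independent of the main proof, corrects the constants in the approximation bound of [3].

## 2 ASSUMPTIONS, DEFINITIONS AND PRELIMINARY RESULTS

We fix $\theta$ and make the same assumptions as [3].

**Assumption 1.** *The chain with transition matrix $P$ is ergodic.*

We write $\pi$ for its stationary distribution, and $\mathbf E_\pi$ for expectation when $X_0\sim\pi$.

**Assumption 2.** *The partial derivatives of $\mu_u(\theta,y)$ in $\theta$ exist, and there are positive constants $B,C$ with $\|\nabla\mu_u(\theta,y)\|_\infty\le B\mu_u(\theta,y)$ and $|r(i)|\le C$ for all $u,y,i$.*

The bound of [3] is conditional on the history up to time zero. We fix that history throughout: $\Pr$ and $\mathbf E$ refer to the resulting law, in hypotheses and conclusions alike. As in [3], the total variation distance $\mathrm{d_{TV}}$ is the $L^1$ distance, so it bounds the difference between the means of any function with values in $[-1,1]$.

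For a process $S_0,S_1,\dots$, let $\mathcal F_t$ be the $\sigma$-field generated by $S_0,\dots,S_t$. For $t<0$, let $\mathcal F_t$ be trivial.

**Definition 3.** *Let $\phi$ be nonincreasing. The process $\{S_t\}$ mixes at rate $\phi$, with stationary distribution $\pi_S$, if for all $t,j\ge0$, almost surely,*

$$\mathrm{d_{TV}}\big(\Pr(S_{t+j}\in\cdot\mid\mathcal F_t),\,\pi_S\big)\le\phi(j).$$

A process that is $\tau$-mixing in the sense of [3] mixes at rate $\phi(j)=e^{-\lfloor j/\tau\rfloor}$. That rate is very restrictive at small lags, where the distance can be close to $2$, so we allow any $\phi$.

If $|f|\le1$ and $\xi_t=f(S_t)-\int f\,d\pi_S$, the definition gives

$$\big|\mathbf E(\xi_t\mid\mathcal F_{t-j})\big|\le\phi(\min\{j,t\})\qquad(t,j\ge0).\tag{2}$$

For $j>t$, this follows by averaging the case $j=t$. We use mixing only through (2).

In what follows, $0/0$ and $0\ln0$ are read as $0$.

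**Lemma 4 (Pinsker's inequality).** *Let $V,W\ge0$ be random variables of mean one, with $V=0$ wherever $W=0$. Then $(\mathbf E|V-W|)^2\le2\,\mathbf E[V\ln(V/W)]$.*

*Proof.* Taylor's formula for $v\ln v$ gives

$$V\ln\frac VW-V+W=\int_0^1(1-x)\,\frac{(V-W)^2}{(1-x)W+xV}\,dx.$$

The denominator has mean one, so by Cauchy–Schwarz the fraction has mean at least $(\mathbf E|V-W|)^2$. Take expectations. □

The next lemma makes no assumption about the process.

**Lemma 5.** *Let $A$ be an event of probability $\alpha>0$, and put $L_t=\Pr(A\mid\mathcal F_t)/\alpha$. For any set $T$ of $n$ consecutive integers and any integer $s\ge1$,*

$$\sum_{t\in T}\mathbf E|L_t-L_{t-s}|\le\sqrt{2ns\ln(1/\alpha)}.$$

*Proof.* Let $H_t=\mathbf E[L_t\ln L_t]$. Since $\mathbf EL_t=1$ and $0\le L_t\le1/\alpha$, we have $0\le H_t\le\ln(1/\alpha)$. Since $\mathbf E(L_t\mid\mathcal F_{t-s})=L_{t-s}$, the variable $L_t$ vanishes almost surely where $L_{t-s}$ does, and $\mathbf E[L_t\ln L_{t-s}]=H_{t-s}$. Writing $T=\{a,\dots,a+n-1\}$, Lemma 4 and telescoping give

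$$\sum_{t\in T}\big(\mathbf E|L_t-L_{t-s}|\big)^2\le2\sum_{t\in T}(H_t-H_{t-s})=2\sum_{j=1}^s(H_{a+n-j}-H_{a-j})\le2s\ln(1/\alpha).$$

Now apply Cauchy–Schwarz. □

## 3 THE GPOMDP ALGORITHM

The version of GPOMDP studied in [3] has a discount factor $\beta\in[0,1)$ and three phases, of lengths $n_1\ge0$, $n_2\ge1$ and $n_3\ge0$. Put

$$\nabla_t=\frac{\nabla\mu_{U_t}(\theta,Y_t)}{\mu_{U_t}(\theta,Y_t)},\qquad T=\{n_1,\dots,n_1+n_2-1\},\qquad m=n_1+n_2+n_3.$$

Starting from $z_0=0$, the algorithm sets $z_{t+1}=\beta z_t+\nabla_t$ for $t\in T$, and $z_{t+1}=\beta z_t$ otherwise. Its output is

$$\Delta=\frac1{n_2}\sum_{t=n_1+1}^{m}z_tR_t=\frac1{n_2}\sum_{t\in T}\nabla_t\sum_{j=0}^{m-t-1}\beta^jR_{t+1+j}.\tag{3}$$

The quantity being estimated is $\nabla_\beta\eta=\pi'\nabla PJ_\beta$, where $J_\beta=\sum_{j\ge0}\beta^jP^jr$. The likelihood ratio calculation behind the algorithm [4] writes this as an expectation:

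$$\begin{aligned}\nabla_\beta\eta&=\sum_{i,y,u,j}\pi_i\,\nu_y(i)\,\nabla\mu_u(\theta,y)\,p_{ij}(u)\,J_\beta(j)\\&=\mathbf E_\pi\big[\nabla_0J_\beta(X_1)\big]=\mathbf E_\pi\Big[\nabla_0\sum_{j\ge0}\beta^jR_{1+j}\Big].\end{aligned}\tag{4}$$

The second equality multiplies and divides by $\mu_u(\theta,y)$, and the third is the Markov property.

## 4 CONVERGENCE RATE

As in [3], we truncate the discounted sums after $k$ terms. Define

$$S_t=(\nabla_t,R_{t+1},\dots,R_{t+k}),\qquad g(S_t)=\nabla_t\sum_{j=0}^{k-1}\beta^jR_{t+1+j},\qquad K=\frac{BC}{1-\beta}.$$

Then $\|g\|_\infty\le K$. The law of $S_t$ given $X_t$ does not depend on $t$, so by Assumption 1 the stationary distribution $\pi_S$ is the law of $S_0$ when $X_0\sim\pi$.

**Lemma 6.** *If $k\le n_3+1$, then on every sample path*

$$\|\Delta-\nabla_\beta\eta\|_\infty\le\Big\|\frac1{n_2}\sum_{t\in T}g(S_t)-\int g\,d\pi_S\Big\|_\infty+2K\beta^k.$$

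*Proof.* Each inner sum in (3) has at least $n_3+1\ge k$ terms. Dropping the terms with $j\ge k$ changes each of (3) and (4) by at most $BC\sum_{j\ge k}\beta^j=K\beta^k$. What remains is the average and the integral above. □

The following is the main theorem.

**Theorem 7.** *Under Assumptions 1 and 2, suppose that $k\le n_3+1$ and that $S_t=(\nabla_t,R_{t+1},\dots,R_{t+k})$ mixes at rate $\phi$. Then for every $\epsilon>0$ and every integer $s\ge1$,*

$$\Pr\left(\|\Delta-\nabla_\beta\eta\|_\infty\ge\epsilon+\frac{2BC}{1-\beta}\beta^k\right)\le\frac s2\phi(n_1)+\frac{n_2}2\phi(s)+2d\exp\left(\frac{-\epsilon^2n_2(1-\beta)^2}{4B^2C^2s}\right).$$

Taking $\phi(j)=e^{-\lfloor j/\tau\rfloor}$ gives (1), with its first two terms divided by $d$ and its third divided by $s$. By Lemma 6, it suffices to prove the following statement about general processes.

**Theorem 8.** *Let $\{S_t\}$ be any process that mixes at rate $\phi$, and let $g$ take values in $[-K,K]^d$. For $\epsilon>0$ and an integer $s\ge1$, put $\rho=\frac s2\phi(n_1)+\frac{n_2}2\phi(s)$. Then*

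$$q:=\Pr\left(\Big\|\frac1{n_2}\sum_{t\in T}g(S_t)-\int g\,d\pi_S\Big\|_\infty\ge\epsilon\right)\le\rho+2d\exp\left(\frac{-\epsilon^2n_2}{4K^2s}\right).$$

*Proof.* By scaling, assume $K=1$. Let $f$ be one of the $2d$ functions $\pm g_1,\dots,\pm g_d$, put $\xi_t=f(S_t)-\int f\,d\pi_S$, and let

$$A=\Big\{\sum_{t\in T}\xi_t\ge n_2\epsilon\Big\}.$$

Suppose that $\alpha=\Pr(A)>0$, and define $L_t$ as in Lemma 5. Since $\xi_t$ is $\mathcal F_t$-measurable and $\mathbf EL_t=\mathbf EL_{t-s}=1$, inequality (2) gives

$$\begin{aligned}\mathbf E(\xi_t\mid A)=\mathbf E[L_t\xi_t]&=\mathbf E\big[(L_t-L_{t-s})f(S_t)\big]+\mathbf E\big[L_{t-s}\,\mathbf E(\xi_t\mid\mathcal F_{t-s})\big]\\&\le\mathbf E|L_t-L_{t-s}|+\phi(\min\{s,t\}).\end{aligned}$$

At most $s$ elements of $T$ satisfy $t<s$, and for these $\phi(t)\le\phi(n_1)$. Summing over $T$ and using Lemma 5, we obtain

$$n_2\epsilon\le\sum_{t\in T}\mathbf E(\xi_t\mid A)\le\sqrt{2n_2s\ln(1/\alpha)}+2\rho.\tag{5}$$

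It remains to rearrange (5). Squaring gives $n_2^2\epsilon^2\le4n_2s\ln(1/\alpha)+8\rho^2$, so

$$\alpha\le e^{2\rho^2}e^{-\epsilon^2n_2/(4s)}.$$

This also holds if $\alpha=0$. By the union bound, $q$ is at most $2d$ times the right side.

We may assume $\rho<1$. The function $(1-\rho)e^{2\rho^2}$ is at most $1$, since it equals $1$ at zero and has derivative $-(1-2\rho)^2e^{2\rho^2}$. Hence

$$q\le\rho+(1-\rho)q\le\rho+2d\,e^{-\epsilon^2n_2/(4s)}.\qquad\square$$

This completes the proof of Theorem 7. The rest of the paper is not needed for it.

For exponential mixing, making $\rho$ small requires $s$ to be of order $\tau\ln n_2$. We can avoid this logarithm by stepping back repeatedly, with the kind of telescoping expansion used for mixingales [8].

**Corollary 9.** *In the setting of Theorem 7, suppose that $\phi(j)\le2e^{-\lfloor j/\tau\rfloor}$ for all $j$, and let $s=\lceil\tau\rceil$. For any $n_1\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

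$$\|\Delta-\nabla_\beta\eta\|_\infty\le\frac{BC}{1-\beta}\left(2\beta^k+\frac{4s}{n_2}+4\sqrt{\frac{2s\ln(2d/\delta)}{n_2}}\right).$$

*Proof.* Keep the notation and scaling of the last proof. Since $L_t=1$ for $t<0$,

$$L_t=1+\sum_{j\ge0}\big(L_{t-js}-L_{t-js-s}\big).$$

The $j$th term is $\mathcal F_{t-js}$-measurable, and it vanishes if $js>t$. Multiplying by $\xi_t$ and using (2) gives

$$\mathbf E(\xi_t\mid A)\le\phi(t)+\sum_{j\ge0}\phi(js)\,\mathbf E|L_{t-js}-L_{t-js-s}|.$$

We have $\sum_j\phi(js)\le2e/(e-1)<4$, and so $\sum_{t\ge0}\phi(t)\le4s$ by monotonicity. Sum over $t\in T$, and apply Lemma 5 to each translate $T-js$. This yields

$$n_2\epsilon\le4s+4\sqrt{2n_2s\ln(1/\alpha)}.$$

For $\epsilon=4s/n_2+4\sqrt{2s\ln(2d/\delta)/n_2}$, it follows that $\alpha\le\delta/(2d)$. The union bound and Lemma 6 finish the proof. □

For $1\le\tau\le n_2$, this replaces the factor $\ln(n_2d/\delta)$ in [3, Corollary 16] by $\sqrt{\ln(2d/\delta)}$, and removes the lower bound on $n_1$. Rates of this form are already known for Markov chains [10].

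The hypothesis of Corollary 9 holds, from every start state, whenever the states mix. Let $p_i^j$ be the $i$th row of $P^j$, and suppose that $k\ge1$ and $\mathrm{d_{TV}}(p_i^j,\pi)\le2e^{-\lfloor j/\tau_0\rfloor}$ for all $i,j$. The variables $S_0,\dots,S_t$ are determined by the trajectory up to $X_{t+k}$. By the Markov property, the distance in Definition 3 is therefore at most $2e^{-\lfloor(j-k)/\tau_0\rfloor}$ for $j\ge k$. It never exceeds $2$, and $(j-k)/\tau_0\ge j/(\tau_0+k)$ for $j\ge\tau_0+k$. So we may take $\tau=\tau_0+k$.

## 5 APPROXIMATION ERROR

The second result of Bartlett and Baxter [3, Theorem 21] compares $\nabla_\beta\eta$ with the gradient of $\eta=\pi'r$. As printed in the conference version, its constants are too small. The proof omits a factor of $2$ in differentiating $\sqrt\pi$, and its last step uses $1/(1-e^{-1/\tau^*})<\tau^*$, although the reverse inequality holds. For completeness we give the sharp form. The argument is essentially theirs.

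Here $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Let $\Pi=\operatorname{diag}(\pi)$, and let $\sigma_R^2$ be the variance of $r$ under $\pi$, so that $\sigma_R\le\|\Pi^{1/2}r\|$. Write $d_{\chi^2}(p,\pi)^2=\sum_j(p_j-\pi_j)^2/\pi_j$.

**Theorem 10.** *Suppose that $\big(\sum_i\pi_i\,d_{\chi^2}(p_i^t,\pi)^2\big)^{1/2}\le ce^{-t/\tau^*}$ for all $t\ge0$. Then*

$$\|\nabla\eta-\beta\nabla_\beta\eta\|\le2c\,\|\nabla\sqrt\pi'\|\,\sigma_R\,\frac{1-\beta}{1-\beta e^{-1/\tau^*}}\le2c\,\|\nabla\sqrt\pi'\|\,\sigma_R\,(1-\beta)(\tau^*+1).$$

*Proof.* The vector $\pi$ is a rational function of $P$, so we may differentiate $\pi'P=\pi'$ to get $\pi'\nabla P=\nabla\pi'(I-P)$. Also $J_\beta=r+\beta PJ_\beta$, $\nabla\pi'\mathbf 1=0$ and $\nabla\pi'=2\nabla\sqrt\pi'\,\Pi^{1/2}$. Together these give

$$\nabla\eta-\beta\nabla_\beta\eta=(1-\beta)\nabla\pi'J_\beta=2(1-\beta)\nabla\sqrt\pi'\sum_{t\ge0}\beta^t\,\Pi^{1/2}(P^tr-\eta\mathbf 1).$$

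The $i$th entry of $P^tr-\eta\mathbf 1$ is $\sum_j\big((P^t)_{ij}-\pi_j\big)(r(j)-\eta)$. By Cauchy–Schwarz, its magnitude is at most $\sigma_R\,d_{\chi^2}(p_i^t,\pi)$. Thus $\|\Pi^{1/2}(P^tr-\eta\mathbf 1)\|\le c\sigma_Re^{-t/\tau^*}$, and summing the geometric series gives the first inequality. The second follows from $1/(1-e^{-x})\le1+1/x$ for $x>0$. □

The first bound is attained. Take states and controls $\pm1$, one observation, $r(i)=i$, and $\mu_u(\theta)=(1+u\theta)/2$ for $|\theta|<1/2$. Let the state stay where it is with probability $\lambda=e^{-1/\tau^*}$, and otherwise move to $u$. At $\theta=0$ we have

$$d_{\chi^2}(p_i^t,\pi)=\lambda^t,\qquad c=\sigma_R=\|\Pi^{1/2}r\|=1,\qquad\|\nabla\sqrt\pi'\|=\tfrac12,\qquad J_\beta=\frac{r}{1-\beta\lambda}.$$

The error is then exactly $(1-\beta)/(1-\beta\lambda)$. For $\beta$ close to one, this exceeds the value $(1-\beta)\tau^*/2$ of the printed bound.
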